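# When Doubling the Clicks Changes the Winner: A Short Proof that Inverse Propensity Scoring Cannot Correct for Trust Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who trust a ranking system click on non-relevant items, at a rate that depends on where those items are displayed. Vardasbi, Oosterhuis and de Rijke proved that no Inverse Propensity Scoring (IPS) estimator corrects for this trust bias, even if it is only asked to say which of two rankers is better. Their proof derives a family of equations for the propensities and examines when it is solvable. We give a proof in which nothing has to be solved. Doubling all click probabilities never changes the preferences of an IPS estimator, but under trust bias it can change which ranker is better. A table with two rows shows this. Moreover, replacing the factor two by a factor close to one recovers the original condition on the bias parameters, for any number of queries and items.

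## 1 Introduction

Counterfactual Learning to Rank (CLTR) evaluates and optimizes rankers using logged clicks. Clicks reflect both the relevance of an item and the rank at which it was displayed, so the effect of the rank has to be removed. For *position bias*, the tendency to examine some ranks more than others, this is achieved by Inverse Propensity Scoring (IPS) [5, 12]. *Trust bias* is a second effect: the rank also influences whether an examined item appears relevant [1, 4].

Vardasbi et al. [11] proved that no choice of propensities corrects for trust bias, and introduced an affine estimator that does. In this paper, we prove their impossibility theorem from one observation: *IPS preferences ignore the overall level of the click probabilities, while under trust bias that level can decide which item is more relevant.*

Our contributions are:

1. A proof of the impossibility theorem that consists of computing four click probabilities (Theorem 1).
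2. A version of the same argument for all bias parameters and list lengths, which covers the further conclusions drawn in and after the original proof (Theorem 2).

For completeness, we also include the unbiasedness of the affine estimator, whose original proof is already a single calculation.

## 2 Background and Related Work

This section fixes the ranking objective and the class of estimators, in the notation of [11].

### 2.1 Learning to rank

There are finitely many queries $q$, each with a probability $P(q)>0$ and a finite set of items $D_q$. Item $d$ is relevant to $q$ with probability $\gamma_{q,d}\in[0,1]$. A ranker $f$ may order each $D_q$ in any way, and its quality is

$$\Delta(f)=\sum_q P(q)\sum_{d\in D_q}\gamma_{q,d}\,\lambda(d\mid q,f). \tag{1}$$

The metric is *rank-based* if $\lambda(d\mid q,f)=\ell(\operatorname{rank}(d\mid q,f))$ for some function $\ell$. Examples are DCG and the top-1 metric, for which $\ell(1)=1$ and all other weights are zero.

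### 2.2 Counterfactual learning to rank

A log consists of $N$ interactions. Interaction $i$ has a query $q_i$ drawn from $P$, a displayed ranking $y_i$ of $D_{q_i}$, and clicks $c_i(d)\in\{0,1\}$. We write $(d,k)\in y_i$ if $d$ is displayed at rank $k$. An IPS estimator with nonzero propensities $\rho$ has the form

$$\hat\Delta_\rho(f)=\frac1N\sum_{i=1}^N\sum_{(d,k)\in y_i}\frac{c_i(d)}{\rho_{q_i,d,k}}\,\lambda(d\mid q_i,f). \tag{2}$$

We say that it *prefers* $f$ to $f'$ if $\mathbb E[\hat\Delta_\rho(f)]>\mathbb E[\hat\Delta_\rho(f')]$, where the expectation is over the log.

Joachims et al. [5, §5.2] showed that IPS has the correct preferences when click noise is the same at every rank. They also noted that multiplying all propensities by a positive constant leaves its preferences unchanged [5, §5.3]. We apply this invariance to the click probabilities and turn it into an obstruction.

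Exhibiting two instances that a method cannot tell apart is a standard device, familiar from Le Cam's two-point method [9, Chapter 2]. In click modeling, related invariances underlie the identifiability analyses of Chen et al. [2] and Hager et al. [3]. There, the bias parameters are unknown and vary together with the relevances. In our argument they are fixed and known.

## 3 Trust Bias

We use the click model of Agarwal et al. [1]. Rank $k$ is examined with probability $\theta_k$. An examined item at that rank is clicked with probability $\epsilon_k^+$ if it is relevant, and $\epsilon_k^-$ if it is not. Hence

$$P(C=1\mid q,d,k)=\theta_k\big(\epsilon_k^+\gamma_{q,d}+\epsilon_k^-(1-\gamma_{q,d})\big)=\alpha_k\gamma_{q,d}+\beta_k, \tag{3}$$

where $\alpha_k=\theta_k(\epsilon_k^+-\epsilon_k^-)$ and $\beta_k=\theta_k\epsilon_k^-$.

## 4 IPS and Trust Bias

We first review the existing arguments, then give the new proof, and finally extend it to arbitrary bias parameters.

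### 4.1 Existing arguments

The proof in [11] considers two items displayed in a fixed order and takes four steps:

1. It expresses the estimated difference between the two rankers in terms of $\rho$.
2. It uses continuity to conclude that this difference vanishes whenever the items are equally relevant.
3. It obtains an equation for the ratio of the two propensities at every common relevance $x\in[0,1]$.
4. It eliminates that ratio and finds the necessary condition $\epsilon_1^+/\epsilon_2^+=\epsilon_1^-/\epsilon_2^-$.

The calculation can be trimmed by using only the endpoints of $[0,1]$, but it still proceeds from exact ties to equations for $\rho$. Later work cites [11] for the result [7, 8, 10], and we know of no other published proof.

There are also short arguments about *exact* recovery of relevance. Vardasbi et al. remark that $(\alpha_k\gamma+\beta_k)/\rho=\gamma$ cannot hold for all $\gamma$ if $\beta_k\neq0$. Oosterhuis [6, Theorem 5.5] studies exact recovery for general transformations of individual clicks. These arguments do not settle the question of preferences, since an estimator can get every value wrong and still order all rankers correctly. The second half of the proof of Theorem 2 gives such cases.

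### 4.2 A proof by doubling

The following definitions restate those of [11]. A *circumstance* specifies the queries, the items, how they are displayed, the metric and the bias parameters.

**Definition 1.** A circumstance is *non-trivial* if:

1. nothing is known about the relevances $\gamma$;
2. $\epsilon_k^-\neq\epsilon_{k'}^-$ for some ranks $k,k'$;
3. $\alpha_k>0$ at every rank; and
4. $\lambda(d\mid q,f)\neq\lambda(d\mid q,f')$ for some $q,d,f,f'$.

As in the original proof, the first condition means that a single $\rho$ has to serve for all $\gamma$. The propensities may depend on the circumstance in any way.

**Definition 2.** Propensities $\rho$ are *order-preserving* if, for all $\gamma$, $f$ and $f'$,

$$\Delta(f)>\Delta(f')\iff\mathbb E[\hat\Delta_\rho(f)]>\mathbb E[\hat\Delta_\rho(f')]. \tag{4}$$

An IPS estimator is *unbiased w.r.t. trust bias* if order-preserving propensities can be chosen in every non-trivial circumstance.

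**Theorem 1** (Vardasbi et al. [11])**.** *There is no IPS estimator that is unbiased w.r.t. trust bias.*

*Proof.* Take one query, two items always displayed as $[d_1,d_2]$, and the top-1 metric. Let $\theta_k=\epsilon_k^+=1$ at both ranks, $\epsilon_1^-=1/2$ and $\epsilon_2^-=0$. This circumstance is non-trivial. By Eq. 3, relevances $(\gamma_1,\gamma_2)$ give click probabilities $\big((1+\gamma_1)/2,\ \gamma_2\big)$. Compare two cases:

| Relevances | Click probabilities | Better ranking |
|:---:|:---:|:---:|
| $(0,\ 1/3)$ | $(1/2,\ 1/3)$ | $[d_2,d_1]$ |
| $(1,\ 2/3)$ | $(1,\ 2/3)$ | $[d_1,d_2]$ |

From the first row to the second, both click probabilities double. Eq. 2 is linear in the clicks, so every expected estimate doubles too, whatever $\rho$ is. The estimator therefore has the same preferences in both rows, and it violates Eq. 4 in at least one of them. ∎

This is the entire proof. It needs no continuity, no ties and no equation for the propensities. It applies unchanged if the propensities are negative, vary between interactions, or depend on the ranker being evaluated.

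### 4.3 Arbitrary bias parameters and list lengths

The original proof also identifies a ratio condition that the bias parameters must satisfy for IPS to work, and [11] sketches an extension to more queries and items by swapping pairs of items. Scaling recovers both conclusions. The following theorem does not rely on Theorem 1.

**Theorem 2.** *Consider a non-trivial circumstance with a rank-based metric, in which each query is always displayed with the same ranking. Let $K=\max_q|D_q|$. Order-preserving propensities exist if and only if the ratio $r_k=\epsilon_k^-/\epsilon_k^+$ is the same for all $k\le K$.*

*Proof.* Let $b_k=\beta_k/\alpha_k$, so that the click probability at rank $k$ is $\alpha_k(\gamma_{q,d}+b_k)$. Since $\alpha_k>0$, we have $0\le r_k<1$ and $b_k=r_k/(1-r_k)$. Thus the $r_k$ are all equal exactly when the $b_k$ are.

First, suppose that $b_k\neq b_m$. For $t$ close to $1$, give every item displayed at rank $j$ the relevance

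$$t/2+(t-1)\,b_j\in(0,1). \tag{5}$$

Its click probability is $t\,\alpha_j(1/2+b_j)$. All expected estimates are therefore proportional to $t$, and the preferences of the estimator do not depend on $t$.

Take a query $q$ with $K$ items, and ranks $u,v\le K$ with $\ell(u)>\ell(v)$, which exist by condition 4 of Definition 1. Let $f$ place the items displayed at ranks $k$ and $m$ at ranks $u$ and $v$, respectively. Let $f'$ differ from $f$ only by exchanging these two items. Then

$$\Delta(f)-\Delta(f')=P(q)\,\big(\ell(u)-\ell(v)\big)\,(b_k-b_m)\,(t-1).$$

The true preference reverses at $t=1$, so no $\rho$ is order-preserving.

Conversely, suppose that every $b_k$ equals $b$. Choosing $\rho_{q,d,k}=\alpha_k$ gives

$$\mathbb E[\hat\Delta_\rho(f)]=\Delta(f)+b\sum_qP(q)\sum_{j=1}^{|D_q|}\ell(j).$$

The last term does not depend on $f$, so Eq. 4 holds. ∎

The condition in Theorem 2 is the condition $\epsilon_k^+/\epsilon_{k'}^+=\epsilon_k^-/\epsilon_{k'}^-$ of [11], rearranged so that no denominator can vanish. Its sufficiency is the click-noise argument of Joachims et al. [5, §5.2], with $\alpha_k$ as the propensity. The theorem also shows that the boundary values $0$ and $1$ in our table are only a convenience.

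Fixed displayed rankings are assumed in the original proof as well, and this assumption cannot be dropped from Theorem 2. Suppose that the two items of a single query are displayed in uniformly random order. With the top-1 metric and $\rho=1$, we get

$$\mathbb E[\hat\Delta_\rho(f)]=\tfrac12(\alpha_1+\alpha_2)\,\Delta(f)+\tfrac12(\beta_1+\beta_2),$$

so Eq. 4 holds whatever the ratios $r_k$ are.

## 5 Affine Corrections for Trust Bias

The table shows that a successful estimator must be able to change its preference when all click probabilities are scaled. The affine estimator of [11] can, because it subtracts an offset before reweighting:

$$\hat\Delta_{\text{affine}}(f)=\frac1N\sum_{i=1}^N\sum_{(d,k)\in y_i}\frac{c_i(d)-\beta_k}{\alpha_k}\,\lambda(d\mid q_i,f). \tag{6}$$

Both the next statement and its proof are from [11].

**Theorem 3.** *If $\alpha_k\neq0$ at every rank, then $\mathbb E[\hat\Delta_{\text{affine}}(f)]=\Delta(f)$ for all $\gamma$ and $f$.*

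*Proof.* Given $q_i$ and $y_i$, Eq. 3 shows that $(c_i(d)-\beta_k)/\alpha_k$ has expectation $\gamma_{q_i,d}$. Substituting this in Eq. 6 and averaging over the queries yields Eq. 1. ∎

In our example, this correction maps click probabilities $(p_1,p_2)$ to $(2p_1-1,\ p_2)$, which returns the true relevances in both rows. The clicks thus contain enough information to separate the two cases, but IPS preferences cannot use it.

## 6 Conclusion

We have proved that IPS cannot correct for trust bias by exhibiting two relevance assignments with opposite optimal rankings and proportional click probabilities. The same scaling argument applies to lists of any length: with fixed displayed rankings, IPS fails exactly when $\epsilon_k^-/\epsilon_k^+$ varies with the rank.

The argument uses only the fact that the estimator is linear in the clicks. It therefore offers a test for other click models. If a model allows all click probabilities to be multiplied by a common positive factor while the better ranker changes, then no fixed reweighting of clicks can correct for it.
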